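# How many sensors does it take to learn a structured linear dynamical system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a stable linear dynamical system on $\mathbb R^n$ when most state coordinates are never observed. The transition matrix lies in a known, arbitrary subspace of dimension $d$. We determine the worst-case number of coordinates that must carry a sensor, up to factors that are logarithmic in $n$ and in the trajectory length $T$. This number is $d$ if sensors are placed adaptively, $d^2$ if they are placed once at random, and $d^3$ if one set must serve every system in the class. All three upper bounds are attained in polynomial time by a projected gradient method, started anywhere. With $m$ sensors, the first two designs have error of order $(n/m)\sqrt{d/T}$, which in general cannot be improved by redrawing the sensors at every step.

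## 1 Introduction

Let the states $x_t\in\mathbb R^n$ follow the linear dynamical system (LDS)
$$x_{t+1}=A^*x_t+\eta_{t+1},\qquad t=0,\dots,T-1, \tag{1.1}$$
where the noise is isotropic and the stable matrix $A^*$ is unknown. For a fully observed trajectory, least squares is well understood (Simchowitz et al., 2018; Jedra and Proutiere, 2020). Convex constraints on $A^*$ shorten the trajectory that it needs (Tyagi and Efimov, 2023).

Ruwanpathirana, Tyagi and Wang (2026) showed that structure also compensates for missing data. In their model, each entry of each $x_t$ is revealed independently with probability $p$. For $A^*$ in a $d$-dimensional subspace, their bias-corrected projected gradient descent (PGD) has error of order $p^{-2}\sqrt{d/T}$.

**Our setting.** Independent masks eventually reveal every coordinate, so they require a sensor at all $n$ locations. We instead suppose that sensors occupy a small set $S\subset[n]$ and that the other coordinates are missing forever. The effect of the mask then does not average out over time. The observed covariances are nonlinear functions of $A^*$, and they may fail to determine it. We ask how large $S$ must be, and whether $A^*$ can then be recovered efficiently.

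### 1.1 Our contributions

We answer both questions for arbitrary linear structure, without incoherence, genericity or observability assumptions. The table treats the stability parameter as a constant and shows the worst case over $d$-dimensional subspaces.

| Placement of sensors | Sufficient | Necessary |
|---|---|---|
| Adaptive | $O(d\log(nT))$ | $\Omega(d)$ |
| Drawn once, before the experiment | $O(d^2\log(nT))$ | $\Omega(d^2)$ |
| One set for all systems | $O(d^3\log n)$ | $\Omega(d^3)$ |

1. Theorem 1 gives the first two upper bounds, with error $(n/m)\sqrt{d/T}$ for $m$ sensors. Theorem 4 shows that this rate is optimal in the worst case.
2. Theorem 2 gives a single set of sensors that identifies every system in the class, together with a polynomial-time estimator.
3. Theorem 3 gives the lower bounds. In particular, there is a $d$-parameter family in which *every* set of $cd^3$ sensors sees exactly the same process under two well-separated systems.
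4. Corollary 1 returns to Bernoulli sampling. For incoherent subspaces, a mask that is drawn once and then frozen yields error $p^{-1}\sqrt{d/T}$.

### 1.2 Related work

**LDSs with missing observations.** The closest work is Ruwanpathirana et al. (2026), whose estimator builds on Loh and Wainwright (2012) and Jalali and Willett (2018). Dalle and De Castro (2021) obtained the rate $1/(p\sqrt T)$ for sparse matrices, and also treated Markov masks. These results rely on masks that change over time.

**Identification with hidden nodes.** Hendrickx, Gevers and Bazanella (2019) characterize generic identifiability from a subset of nodes. They assume a known graph with a free transfer function on each edge and a known excitation at each node. Zhang, Cansever and Li (2026) learn sensor allocations that ensure observability of a controlled system. Gong (2026) studies trajectories with fixed masks and shows that, without structure, every coordinate must be covered. Fitting a structured state-space model from partial outputs is known as grey-box identification, where non-convexity is a long-recognized obstacle (Parrilo and Ljung, 2003; Yu, Ljung and Verhaegen, 2018). We know of no earlier result giving a sharp sensor count, or a global polynomial-time guarantee, for arbitrary linear structure.

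**Other related works.** Sontag (2002) bounds the number of generic experiments needed for identification in terms of the number of parameters. Eldar et al. (2020) estimate low-rank Toeplitz covariances from a few fixed coordinates chosen by leverage scores. Our upper bounds borrow four established ideas:

- leverage-score sampling (Drineas, Mahoney and Muthukrishnan, 2006);
- correcting a model prediction by weighted residuals (Robins, Rotnitzky and Zhao, 1994);
- using a fresh batch of samples in each iteration (Gross, 2011);
- selection by a median of distances (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

## 2 Problem setup and preliminaries

### 2.1 Notation

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $M^{\mathsf H}$ for the conjugate transpose, $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones matrix, and $\Pi_{\mathcal C}$ for the Frobenius projection onto $\mathcal C$. For a pair of matrices $X=(X_0,X_1)$, put
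$$\|X\|^2=\|X_0\|_F^2+\|X_1\|_F^2,\qquad R\odot X=(R\odot X_0,R\odot X_1).$$
The letters $c,C$ denote positive absolute constants, not always the same ones.

### 2.2 Problem setup and estimator

The entries of the $\eta_t$ are independent, with mean zero, variance one, and fourth moments bounded by an absolute constant. Either $x_0=0$ or the process is stationary. We are given an integer $J\ge2$ with
$$J(A^*):=\sum_{k\ge0}\|(A^*)^k\|_2\le J .$$
This is the stability parameter of Jedra and Proutiere (2020). The stationary covariances at lags zero and one form the pair $\Gamma^*=(\Sigma^*,A^*\Sigma^*)$, where $I\preceq\Sigma^*\preceq J^2I$.

Let $\mathcal V\subset\mathbb R^{n\times n}$ be a subspace with orthonormal basis $V_1,\dots,V_d$. The constraint is a nonempty closed convex set $\mathcal K\subset\{A\in\mathcal V:\|A\|_2\le J\}$. The norm restriction costs nothing, since $\|A^*\|_2\le J$. Define
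$$\mathcal K_J=\{A\in\mathcal K:J(A)\le J\},\qquad \mathcal W=\operatorname{span}\{V_a,\ V_a^\top V_b\}_{a,b},$$
$$D=\dim\mathcal W\le d^2+d,\qquad \Lambda=\log(nJT).$$

We distinguish three kinds of design with $m$ sensors.

- An **adaptive** design uses past observations to choose what to read. It reads at most $m$ distinct coordinates in total.
- A **randomized** design draws a set $S$ with $|S|\le m$, independently of the process, and reads $(x_t)_S$ at all times. Its risk is averaged over $S$.
- A **deterministic** design is one fixed set $S$ with $|S|\le m$.

**Model covariances.** The iterates need not be stable, so we clip their spectral density. For any real $A$, let
$$\Sigma(A)=\frac1{2\pi}\int_0^{2\pi}\psi\big((I-e^{\mathrm i\omega}A)^{\mathsf H}(I-e^{\mathrm i\omega}A)\big)\,d\omega,\qquad \psi(s)=\frac1{\max\{s,(2J)^{-2}\}},$$
where $\psi$ acts on eigenvalues. The matrix $\Sigma(A)$ is real. Set $\Gamma(A)=(\Sigma(A),A\Sigma(A))$. The least-squares gradient associated with a covariance pair $X$ is
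$$\mathcal G_A(X)=\Pi_{\mathcal V}(AX_0-X_1).$$

**Projected gradient descent.** Set
$$\gamma=J^{-2},\qquad K=\lceil2J^2\log(4nJ^2T)\rceil,\qquad T_0=2J\lceil\log_2(nJ^2)\rceil .$$
Starting from $t_0=0$, define for $0\le k<K$
$$\lambda_k=\tfrac\gamma8\big(1-\tfrac\gamma8\big)^{K-1-k},\qquad N_k=\lceil\lambda_kT/2\rceil,\qquad t_{k+1}=t_k+T_0+N_k .$$
Since $\sum_k\lambda_k\le1$, we have $t_K\le T$ once $T\ge CJ^3\Lambda^2$. The empirical covariances in window $k$ are
$$\widehat\Gamma^{(k)}=\frac1{N_k}\sum_{t=t_k+T_0}^{t_{k+1}-1}\big(x_tx_t^\top,\ x_{t+1}x_t^\top\big).$$

> **Algorithm 1.** Start from any $A^{(0)}\in\mathcal K$. For $k=0,\dots,K-1$, given a weight matrix $R_k$, compute
> $$G_k=\mathcal G_{A^{(k)}}\Big(R_k\odot\big(\widehat\Gamma^{(k)}-\Gamma(A^{(k)})\big)\Big),\qquad A^{(k+1)}=\Pi_{\mathcal K}\big(A^{(k)}-\gamma G_k\big).$$
> Return $\widehat A=A^{(K)}$.

If $R_k$ is supported on $S\times S$, then step $k$ reads only the coordinates in $S$.

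### 2.3 Preliminaries

**Leverage scores.** For a matrix subspace $\mathcal U$, define
$$\tau_{ij}=\|\Pi_{\mathcal U}(e_ie_j^\top)\|_F^2,\qquad \ell_i=\max_{U\in\mathcal U,\ \|U\|_F\le1}\max\{\|Ue_i\|_2^2,\|U^\top e_i\|_2^2\}.$$
We have $\sum_{i,j}\tau_{ij}=\dim\mathcal U$. Also $\ell_i\le\sum_j(\tau_{ij}+\tau_{ji})$, so $\sum_i\ell_i\le2\dim\mathcal U$.

**The sampler.** Fix $\epsilon=10^{-8}J^{-10}$. For $q\in(0,1]$, the procedure $\mathrm{Sample}(\mathcal U,q)$ is as follows.

1. Put $\pi_i=\min\{1,\max\{q,\ell_i/\epsilon\}\}$. Call $(i,j)$ *heavy* if $\tau_{ij}>\epsilon\pi_i\pi_j$, and in that case put $\pi_{ij}=\min\{1,\tau_{ij}/\epsilon\}$.
2. Draw independent coins $\alpha_i,\alpha_i'\sim\mathrm{Ber}(\pi_i)$, and $\alpha_{ij}\sim\mathrm{Ber}(\pi_{ij})$ for each heavy pair.
3. Return $R_{ij}=\alpha_{ij}/\pi_{ij}$ for heavy pairs, and $R_{ij}=\alpha_i\alpha'_j/(\pi_i\pi_j)$ for all other pairs.

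Each successful coin places sensors at its one or two indices. The expected number of successes is at most
$$2qn+5\dim(\mathcal U)/\epsilon. \tag{2.1}$$

### 2.4 Main results

The first theorem does not require $A^*\in\mathcal K$.

**Theorem 1.** *Let $T\ge CJ^3\Lambda^2$ and $m\le n$. There is*

1. *an adaptive design with $m$ sensors, if $m\ge CJ^{12}d\Lambda$, and*
2. *a randomized design with $m$ sensors, if $m\ge CJ^{12}D\Lambda$,*

*for which Algorithm 1 satisfies, whenever $J(A^*)\le J$ and $B\in\mathcal K$,*
$$\mathbb E\|\widehat A-A^*\|_F^2\le C\Big(J^{12}\,\frac{n^2}{m^2}\,\frac dT+J^4\|A^*-B\|_F^2\Big).$$

In the second theorem, the same sensors work for every system and every trajectory length.

**Theorem 2.** *There is a set $S$ with $|S|\le CJ^{10}dD\log(nJ)$ that has the following properties.*

1. *Any two distinct members of $\mathcal K_J$ have different stationary covariances on $S\times S$, at lag zero or at lag one.*
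2. *For all $T\ge CJ^3\Lambda^2$, a median version of Algorithm 1 that reads only $S$ satisfies*
$$\sup_{A^*\in\mathcal K_J}\mathbb E\|\widehat A-A^*\|_F^2\le CJ^8n^2d/T .$$

*A randomized polynomial-time procedure produces such a set, and the estimator's weights, with probability at least $0.9$.*

The lower bounds concern the stationary process with Gaussian noise.

**Theorem 3.** *There is an absolute constant $J$ such that the following holds for every $d\ge C$. There are $n\le Cd^{10}$ and a $d$-dimensional subspace $\mathcal V$ for which, with $\mathcal K=\{A\in\mathcal V:\|A\|_2\le J\}$:*

1. *For every $S$ with $|S|\le cd^3$, there are $A^+,A^-\in\mathcal K_J$ with $\|A^+-A^-\|_2=2$ under which $((x_t)_S)_{t\in\mathbb Z}$ has the same law.*
2. *For every randomized design with $m\le cd^2$, every $T$ and every estimator,*
$$\sup_{A^*\in\mathcal K_J}\mathbb P(\|\widehat A-A^*\|_2\ge1)\ge1/4 .$$
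3. *The conclusion of part 2 also holds for every adaptive design with $m\le cd$.*

**Theorem 4.** *Let $1\le d\le n/4$. There is a $d$-dimensional subspace $\mathcal V$ with the following property. If the sets $S_t$ read at times $t\le T$ are chosen independently of the process and $|S_t|\le m$, then every estimator satisfies*
$$\sup_{A^*\in\mathcal V,\ J(A^*)\le2}\mathbb E\|\widehat A-A^*\|_F^2\ge c\min\Big\{1,\frac{n^2d}{m^2T}\Big\}.$$

**Remark 1 (running time).** Both estimators use $K$ projections onto $\mathcal K$ and $\operatorname{poly}(n,J,T)$ other operations. Indeed, an error $e$ in $\Gamma(A)$ changes a gradient by at most $2Jq^{-2}\|e\|$, and we always take $q\ge(nJT)^{-C}$. Inverse-polynomial accuracy in $\Sigma(A)$ therefore suffices. A Riemann sum provides it, because the proof of Lemma 1 shows that the integrand is $23J^3\|A\|_F$-Lipschitz in $\omega$.

**Remark 2 (scope).** The exponents of $d$ are sharp in the worst case over subspaces, and particular subspaces can be much easier. We do not claim that the powers of $J$, the logarithms, or the error bound in Theorem 2 are optimal. Our bounds use the linear dimension of $\mathcal K$ rather than its tangent cones. Larger classes enter through the approximation term in Theorem 1.

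## 3 Proofs of main results

This section outlines the arguments. Complete proofs are in the appendices.

### 3.1 Proof sketch of Theorems 1 and 2

1. Since $\mathcal G_A(\Gamma(A))=0$, subtracting $\Gamma(A)$ leaves the mean gradient unchanged. However, it makes the error caused by the mask proportional to $\|A-A^*\|_F$. That error therefore shrinks along with the iterates' error, although the mask is never averaged over time.
2. The gradient at $A$ depends on the covariances only through the space $\mathcal V+A^\top\mathcal V$, which has dimension at most $2d$. An adaptive design samples for this space. A design fixed in advance samples for $\mathcal W$, which contains all such spaces.
3. The normalized differences $(\Gamma^*-\Gamma(A))/\|A-A^*\|_F$ have metric entropy $O(d\log(nJ))$ at the relevant scale. A median over that many independent weight matrices is therefore accurate for all $(A,A^*)$ at once.

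### 3.2 Proof sketch of Theorem 3

1. We build a feedback loop with edges $u_1\to v_1$ and $u_2\to v_2$ in which $u_i$ and $v_i$ are independent processes. Sensors on only one of the two edges cannot detect a change of sign of both.
2. The sign can be detected by also observing suitable neighbours of an edge. We use $O(d)$ parameters to select the active neighbours among order $d$ candidates.
3. We replace each candidate by a bundle of order $d$ nodes. Another $O(d)$ parameters select the half of the bundle that carries information.
4. These selectors are shared by order $d$ disjoint components, each with its own unknown sign. The three factors of $d$ multiply.

## 4 Corollaries of main results

### 4.1 $d$-dimensional subspace with a frozen Bernoulli mask

Let $\mu=\max\{\max_i\ell_i,\max_{i,j}\sqrt{\tau_{ij}}\}$, computed for $\mathcal W$.

**Corollary 1.** *Suppose that each coordinate, independently, is observed at all times with probability $p$ and is otherwise never observed. If $T\ge CJ^3\Lambda^2$ and $p\ge CJ^{12}\mu\Lambda$, then for every $B\in\mathcal K$,*
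$$\mathbb E\|\widehat A-A^*\|_F^2\le C\Big(\frac{J^{12}d}{p^2T}+J^4\|A^*-B\|_F^2\Big).$$

*Proof.* Use $\mathrm{Sample}(\mathcal W,q_k)$ with $q_k=\max\{\lambda_kp/4,\mu/\epsilon\}$. Then $\pi_i=q_k$ and no pair is heavy. Each coordinate is therefore needed independently, with a probability $p'\le2\sum_kq_k\le p$.

These coins can be generated from the given mask. Retain each observed coordinate with probability $p'/p$. For each retained coordinate, draw its $2K$ coins conditionally on at least one success. Set all other coins to zero. Inequality (B.2) with $q=p/4$ now gives the claim. ∎

### 4.2 Bi-isotonic regression

**Corollary 2.** *Let $A^*$ be nondecreasing along rows and columns, with $J(A^*)\le J$ and $A^*_{nn}-A^*_{11}\le L_0/n$. Use the frozen mask of Corollary 1, with $T\ge CJ^3\Lambda^2$. For every integer $k\ge1$ with $pn\ge CJ^{12}k\Lambda$, there is a polynomial-time estimator with*
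$$\mathbb E\|\widehat A-A^*\|_F^2\le C\Big(\frac{J^{12}k^2}{p^2T}+\frac{J^4L_0^2}{k}\Big).$$

*Proof.* Split $[n]$ into $k$ intervals with lengths in $[n/(2k),2n/k]$. Let $\mathcal V$ consist of the block-constant matrices, and let $\mathcal K$ be its spectral-norm ball of radius $J$. Then $d=k^2$, $\mathcal W=\mathcal V$ and $\mu\le2k/n$.

The block average $B$ of $A^*$ satisfies $\|B\|_2\le\|A^*\|_2$. Along each of the $2k-1$ diagonals of blocks, the oscillations of $A^*$ sum to at most $L_0/n$. Hence $\|A^*-B\|_F^2\le(2n/k)^2\cdot2k\cdot(L_0/n)^2=8L_0^2/k$. Apply Corollary 1. ∎

## Appendix A. Technical tools

**Lemma 1.** *If $J(A^*)\le J$, then $\Gamma(A^*)=\Gamma^*$. For all $A,A'$,*
$$\|\Gamma(A)-\Gamma(A')\|\le\big(4J^2+23J^3(1+\|A'\|_2)\big)\|A-A'\|_F .$$
*In particular, $\|\Gamma(A)-\Gamma^*\|\le L\|A-A^*\|_F$ with $L=50J^4$.*

*Proof.* For $|z|=1$ we have $\|(I-zA^*)^{-1}\|_2\le J$, so the clipping is inactive. The integrand is $(I-zA^*)^{-1}(I-zA^*)^{-\mathsf H}$. Its average is $\sum_k(A^*)^k((A^*)^k)^\top=\Sigma^*$.

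Let $H,H'$ be Hermitian, with orthonormal eigenpairs $(s_i,u_i)$ and $(s_j',u_j')$. For any real function $g$,
$$\|g(H)-g(H')\|_F^2=\sum_{i,j}|g(s_i)-g(s'_j)|^2|\langle u_i,u_j'\rangle|^2\le\operatorname{Lip}(g)^2\|H-H'\|_F^2 .$$
Take $g(s)=\psi(s^2)$, which is $16J^3$-Lipschitz, and take
$$H=\begin{pmatrix}0&I-zA\\(I-zA)^{\mathsf H}&0\end{pmatrix},$$
with $H'$ defined likewise from $A'$. The lower-right block of $g(H)$ is the integrand of $\Sigma(A)$. Hence
$$\|\Sigma(A)-\Sigma(A')\|_F\le16\sqrt2J^3\|A-A'\|_F\le 23J^3\|A-A'\|_F .$$
To finish, use $\|\Sigma(A)\|_2\le4J^2$ in the identity $A\Sigma(A)-A'\Sigma(A')=(A-A')\Sigma(A)+A'(\Sigma(A)-\Sigma(A'))$. ∎

Define
$$\kappa(R,A)^2=\sum_{b=1}^d\big(\|R\odot(A^\top V_b)\|_F^2+\|R\odot V_b\|_F^2\big).$$

**Lemma 2.** *Fix $A\in\mathcal K$, a pair $X$, and a subspace $\mathcal U\supseteq\mathcal V+A^\top\mathcal V$. If $R\sim\mathrm{Sample}(\mathcal U,q)$, then $0\le R_{ij}\le q^{-2}$ and*
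$$\mathbb E\|\mathcal G_A((R-\mathbf 1)\odot X)\|_F^2\le6J^2\epsilon\|X\|^2,\qquad \mathbb E\,\kappa(R,A)^2\le2J^2d/q^2 .$$

*Proof.* Heavy pairs have $\pi_{ij}\ge\pi_i\pi_j\ge q^2$. Thus every entry satisfies $R_{ij}\le q^{-2}$ and $\mathbb ER_{ij}^2\le q^{-2}$. This gives the bound on $\kappa$.

Put $a_i=\alpha_i/\pi_i-1$, $a_j'=\alpha_j'/\pi_j-1$ and $a_{ij}=\alpha_{ij}/\pi_{ij}-1$. Then $R_{ij}-1$ equals $a_{ij}$ on heavy pairs and $a_i+a_j'+a_ia_j'$ on the others. The variables $a_i$, $a_j'$, $a_ia_j'$ and $a_{ij}$ are pairwise orthogonal.

For a fixed matrix $Y$, expand $\Pi_{\mathcal U}((R-\mathbf 1)\odot Y)$ in these variables.

- The coefficient of $a_i$ has squared norm at most $\ell_i\sum_jY_{ij}^2$, and $\ell_i\,\mathbb Ea_i^2\le\epsilon$. These terms contribute at most $\epsilon\|Y\|_F^2$ to the second moment.
- The terms $a_j'$ contribute at most $\epsilon\|Y\|_F^2$, by the same argument for columns.
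- Each pair $(i,j)$ has one remaining term, either $a_ia_j'$ or $a_{ij}$. Its coefficient has squared norm $\tau_{ij}Y_{ij}^2$. Its variance times $\tau_{ij}$ is at most $\epsilon$, by the definition of heavy pairs and of $\pi_{ij}$.

Therefore $\mathbb E\|\Pi_{\mathcal U}((R-\mathbf 1)\odot Y)\|_F^2\le3\epsilon\|Y\|_F^2$.

Finally, for $V\in\mathcal V$ and any pair $Z$,
$$\langle V,\mathcal G_A(Z)\rangle=\langle A^\top V,Z_0\rangle-\langle V,Z_1\rangle . \tag{A.1}$$
Both $A^\top V$ and $V$ lie in $\mathcal U$. So $\|\mathcal G_A(Z)\|_F^2\le2J^2(\|\Pi_{\mathcal U}Z_0\|_F^2+\|\Pi_{\mathcal U}Z_1\|_F^2)$, which completes the proof. ∎

Write $\Xi_k=\widehat\Gamma^{(k)}-\Gamma^*$. Let $\mathcal F_k$ be generated by the process up to time $t_k$ and by the weights used in steps $0,\dots,k$.

**Lemma 3.** *There is a function $\omega_k$ of $x_{t_k}$ with $\mathbb E\omega_k^2\le CJ^4/N_k$ such that, for all $\mathcal F_k$-measurable $R$ and $A$,*
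$$\mathbb E\big[\|\mathcal G_A(R\odot\Xi_k)\|_F^2\mid\mathcal F_k\big]\le\omega_k^2\,\kappa(R,A)^2 .$$

*Proof.* By (A.1), it suffices to prove $\mathbb E[\langle W,\Xi_k\rangle^2\mid\mathcal F_k]\le\omega_k^2\|W\|^2$ for every pair $W$.

Stack the states at times $t_k+T_0,\dots,t_{k+1}$ into a vector $\mathbf x$. Then $\langle W,\widehat\Gamma^{(k)}\rangle=\mathbf x^\top Q\mathbf x$ for a block bidiagonal matrix $Q$ with $\|Q\|_F^2=\|W\|^2/N_k$. Decompose $\mathbf x=\mathbf m+F\boldsymbol\eta$. Here $\mathbf m$ stacks the vectors $(A^*)^{t-t_k}x_{t_k}$, and $\boldsymbol\eta$ stacks the noise after time $t_k$. The matrix $F$ is a submatrix of a block Toeplitz matrix with blocks $(A^*)^i$, so $\|F\|_2\le J$.

Some $1\le i\le2J$ has $\|(A^*)^i\|_2\le1/2$. Hence
$$\|(A^*)^{T_0}\|_2\le J2^{-T_0/(2J)}\le1/(nJ),\qquad\text{so}\qquad\|\mathbf m\|_2\le\|x_{t_k}\|_2/n .$$
Independence and the fourth-moment bound give $\operatorname{Var}(\boldsymbol\eta^\top M\boldsymbol\eta)\le C\|M\|_F^2$ for every matrix $M$. The same inequality, applied to the earlier noise, gives $\mathbb E\|x_{t_k}\|_2^4\le C(nJ^2)^2$. Thus $\mathbb E\|\mathbf m\|_2^4\le CJ^4$.

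Conditionally on $\mathcal F_k$, the variable $\langle W,\Xi_k\rangle$ is a sum of four terms.

- The centered quadratic form in $\boldsymbol\eta$ has variance at most $CJ^4\|Q\|_F^2$.
- The term linear in $\boldsymbol\eta$ has second moment at most $4J^2\|Q\|_F^2\|\mathbf m\|_2^2$.
- The term $\mathbf m^\top Q\mathbf m$ has absolute value at most $\|Q\|_F\|\mathbf m\|_2^2$.
- The bias $\operatorname{Tr}(QFF^\top)-\langle W,\Gamma^*\rangle$ equals $-\operatorname{Tr}(QC_0)$, where $C_0$ is the covariance of $\mathbf m$ under the stationary law. Its absolute value is at most $\|Q\|_F\operatorname{Tr}C_0\le J^2\|Q\|_F$.

We may therefore take $\omega_k^2=C(J^4+\|\mathbf m\|_2^4)/N_k$. ∎

**Lemma 4.** *Let $A,B\in\mathcal K$ and $\Delta=A-B$. If $G=\Pi_{\mathcal V}(\Delta\Sigma^*)+E$, then*
$$\|\Pi_{\mathcal K}(A-\gamma G)-B\|_F^2\le(1-\gamma)\|\Delta\|_F^2+\gamma\|E\|_F^2 .$$

*Proof.* Projections are nonexpansive, $\Delta\in\mathcal V$, and $0\preceq I-\gamma\Sigma^*\preceq(1-\gamma)I$. The unsquared left side is thus at most
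$$\|\Pi_{\mathcal V}(\Delta(I-\gamma\Sigma^*))\|_F+\gamma\|E\|_F\le(1-\gamma)\|\Delta\|_F+\gamma\|E\|_F .$$
Now use convexity of the square. ∎

## Appendix B. Proof of Theorem 1

Draw $R_k\sim\mathrm{Sample}(\mathcal U_k,q_k)$ with fresh coins, where $q_k\ge\lambda_kq$ for some $q\in(0,1]$. The adaptive design takes $\mathcal U_k=\mathcal V+(A^{(k)})^\top\mathcal V$. The randomized design takes $\mathcal U_k=\mathcal W$, so all its coins can be drawn in advance.

**The error recursion.** We have $\mathcal G_A(\Gamma(A))=0$ and $\mathcal G_A(\Gamma^*)=\Pi_{\mathcal V}((A-A^*)\Sigma^*)$. Therefore, for any $R$,
$$\begin{aligned}\mathcal G_A\big(R\odot(\widehat\Gamma^{(k)}-\Gamma(A))\big)={}&\Pi_{\mathcal V}((A-A^*)\Sigma^*)\\&+\mathcal G_A\big((R-\mathbf 1)\odot(\Gamma^*-\Gamma(A))\big)+\mathcal G_A(R\odot\Xi_k).\end{aligned} \tag{B.1}$$

Take $A=A^{(k)}$ and $R=R_k$. The coins of step $k$ are fresh, so Lemma 2 applies conditionally on $(A^{(k)},x_{t_k})$. By Lemmas 1 and 2, the second term on the right has mean square at most
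$$6J^2\epsilon L^2\,\mathbb E\|A^{(k)}-A^*\|_F^2=1.5\cdot10^{-4}\,\mathbb E\|A^{(k)}-A^*\|_F^2 .$$
By Lemmas 3 and 2, the third term has mean square at most $CJ^6d/(q_k^2N_k)$.

Let $\beta=\|A^*-B\|_F$ and $\delta_k=\mathbb E\|A^{(k)}-B\|_F^2$. Since $\|(B-A^*)\Sigma^*\|_F\le J^2\beta$, the error term in Lemma 4 satisfies
$$\mathbb E\|E\|_F^2\le\tfrac12\delta_k+4J^4\beta^2+\frac{CJ^6d}{q_k^2N_k}.$$
It follows that
$$\delta_{k+1}\le\Big(1-\frac\gamma2\Big)\delta_k+4\gamma J^4\beta^2+\frac{CJ^4d}{\lambda_k^3q^2T}.$$

We have $\delta_0\le4nJ^2$, so $(1-\gamma/2)^K\delta_0\le1/T$. Moreover $1-\gamma/2\le(1-\gamma/8)^4$, which gives
$$\sum_k(1-\gamma/2)^{K-1-k}\lambda_k^{-3}\le(8/\gamma)^4 .$$
Unrolling the recursion and applying the triangle inequality yields
$$\mathbb E\|A^{(K)}-A^*\|_F^2\le C\Big(\frac{J^{12}d}{q^2T}+J^4\beta^2\Big). \tag{B.2}$$

**Counting sensors.** Take $q=m/(48n)$ and $q_k=\lambda_kq$. The dimension of $\mathcal U_k$ is at most $2d$ in the adaptive case and equals $D$ in the randomized case. By the assumption on $m$, the bounds (2.1) sum to at most $m/12$ over the $K$ steps.

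Let $Z$ be the total number of successes. A coin with success probability $\pi$ satisfies $\mathbb E6^{\alpha}\le e^{5\pi}$. Conditioning step by step gives $\mathbb E6^Z\le e^{5m/12}$, and hence $\mathbb P(Z>m/2)\le2^{-m/2}$.

If the coins ever request more than $m$ sensors, the design stops and returns $A^{(0)}$. This adds at most $4nJ^22^{-m/2}\le1/T$ to the risk. ∎

## Appendix C. Proof of Theorem 2

Define
$$\mathcal Z=\Big\{\Big(A,\ \frac{\Gamma(A^*)-\Gamma(A)}{\|A-A^*\|_F}\Big):A\in\mathcal K,\ A^*\in\mathcal K_J,\ A\ne A^*\Big\}\cup(\mathcal K\times\{0\}).$$
By Lemma 1, $\|X\|\le L$ for every $(A,X)\in\mathcal Z$.

**Lemma 5.** *Let $h=1/(40n^2L)$. In the metric $\max\{\|A-A'\|_F,\|X-X'\|\}$, the set $\mathcal Z$ contains an $h$-net of size at most $(nJ)^{Cd}$.*

*Proof.* The volumetric bound handles $\mathcal K\times\{0\}$. The other points have the form $(A^*+tV,\Phi(A^*,V,t))$, where $V\in\mathcal V$, $\|V\|_F=1$, $0<t\le2J\sqrt n$, and
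$$\Phi(A^*,V,t)=\big(\Gamma(A^*)-\Gamma(A^*+tV)\big)/t .$$

For $t\le1/(2J)$ and $|z|=1$, the resolvent $H_t=(I-z(A^*+tV))^{-1}$ has norm at most $2J$, so the clipping is inactive. Differentiating in $t$ gives $H_t'=zH_tVH_t$. Hence $\|H_t'\|_F\le4J^2$ and $\|H_t''\|_F\le16J^3$. The second derivative of $t\mapsto\Gamma(A^*+tV)$ therefore has norm at most $CJ^5$ on this interval.

Put $r=chJ^{-5}$. By Taylor's theorem, replacing any $t<r$ by $r$ moves the corresponding point by at most $h/4$.

For $r\le t\le2J\sqrt n$, Lemma 1 shows that the point is an $(nJ)^C$-Lipschitz function of $(A^*,V,t)$. These parameters lie in a ball of radius $CJ\sqrt n$ in $\mathbb R^{2d+1}$. So $(nJ)^{Cd}$ balls of radius $h/2$ cover $\mathcal Z$. Choose one point of $\mathcal Z$ from each ball that meets it. ∎

**The sensors.** Draw $R^1,\dots,R^M$ independently from $\mathrm{Sample}(\mathcal W,1/n)$, with $M=\lceil Cd\log(nJ)\rceil$. Let $S$ be the union of their sensors. By (2.1) and Markov's inequality, $|S|\le CJ^{10}dD\log(nJ)$ with probability at least $0.95$.

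Call an index $l$ *good* for $(A,X)$ if
$$\|\mathcal G_A((R^l-\mathbf 1)\odot X)\|_F\le\tfrac1{10}\qquad\text{and}\qquad\kappa(R^l,A)\le30Jn\sqrt d .$$
Fix a point of the net and halve both thresholds. By Lemma 2 and Markov's inequality, a given index fails with probability at most $0.06+2/225<0.07$. By Hoeffding's inequality, more than $M/4$ indices fail with probability at most $e^{-M/16}$.

All entries of $R^l$ lie in $[0,n^2]$. Moving $(A,X)$ by $h$ within $\mathcal Z$ thus changes the first quantity by at most $n^2(L+2J)h\le1/20$. It changes the second by at most $n^2\sqrt d\,h\le15Jn\sqrt d$. A union bound over the net shows that, with probability at least $0.95$,
$$\text{every point of }\mathcal Z\text{ has at least }3M/4\text{ good indices.} \tag{C.1}$$
Fix weights for which (C.1) and the bound on $|S|$ hold.

**Identifiability.** Suppose that distinct $A,A^*\in\mathcal K_J$ have the same covariance pairs on $S\times S$, and let $\Delta=A-A^*$. Then $R^l\odot(\Gamma^*-\Gamma(A))=0$ for every $l$. Any good index therefore gives $\|\Pi_{\mathcal V}(\Delta\Sigma^*)\|_F\le\|\Delta\|_F/10$. This contradicts $\langle\Delta,\Pi_{\mathcal V}(\Delta\Sigma^*)\rangle\ge\|\Delta\|_F^2$.

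**The estimator.** At step $k$, compute the gradients $G^1,\dots,G^M$ of Algorithm 1 with weights $R^1,\dots,R^M$. Let $G_k$ be the one that is the center of the smallest closed ball containing more than half of them.

Suppose that more than half of the $G^l$ lie within distance $r$ of a matrix $G$. Then the selected ball has radius at most $2r$ and contains one of these gradients. Hence $\|G_k-G\|_F\le3r$.

Let $\Delta_k=A^{(k)}-A^*$. Let $\mathcal I$ be the set of good indices for the point of $\mathcal Z$ determined by $(A^{(k)},A^*)$, taking $X=0$ if $\Delta_k=0$. This set is $\mathcal F_k$-measurable. Put
$$\nu^2=\frac1M\sum_{l\in\mathcal I}\|\mathcal G_{A^{(k)}}(R^l\odot\Xi_k)\|_F^2 .$$
Lemma 3 gives $\mathbb E\nu^2\le CJ^6n^2d/N_k$.

At most $M/9$ of the summands exceed $9\nu^2$. By (B.1) and (C.1), more than half of the $G^l$ therefore lie within $\|\Delta_k\|_F/10+3\nu$ of $\Pi_{\mathcal V}(\Delta_k\Sigma^*)$. So Lemma 4 applies with $B=A^*$ and $\|E\|_F^2\le\frac12\|\Delta_k\|_F^2+162\nu^2$. This gives
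$$\mathbb E\|\Delta_{k+1}\|_F^2\le\Big(1-\frac\gamma2\Big)\mathbb E\|\Delta_k\|_F^2+\frac{CJ^4n^2d}{\lambda_kT}.$$
Since $\sum_k(1-\gamma/2)^{K-1-k}\lambda_k^{-1}\le(8/\gamma)^2$, unrolling as in Appendix B proves the theorem. ∎

## Appendix D. Proof of Theorem 3

All processes in this appendix are centered, stationary and jointly Gaussian. We write $z$ for the lag operator. If $w$ is standard white noise, then $\Psi(z)w$ has spectral density $\Psi(z)\Psi(z)^{\mathsf H}$ on $|z|=1$.

### D.1 A realization lemma

**Lemma 6.** *Let $F$ be a matrix Laurent polynomial with real coefficients that is Hermitian positive definite on $|z|=1$. There are a strictly lower triangular matrix $H$ and a matrix $Y$ with the following property. If $g_{t+1}=Hg_t+\eta_{t+1}$ with standard noise, then $y_t=Yg_{t-1}$ has spectral density $F$.*

*Proof.* Let $F$ have degree $r$. Work in the finite-dimensional real space of Laurent polynomials of degree at most $r$ that have real coefficients and are Hermitian on the circle. The realizable ones form a convex cone $\mathcal R$, by taking direct sums and rescaling $Y$.

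Let $c(z)=\sum_{k=0}^rc_kz^k$ be a real polynomial vector. Consider the chain
$$g^{(-1)}=\eta^{(-1)},\qquad g^{(0)}=Mzg^{(-1)}+\eta^{(0)},\qquad g^{(k)}=zg^{(k-1)}+\eta^{(k)}\quad(1\le k\le r).$$
The output $M^{-1}z\sum_{k=0}^rc_kg^{(k)}$ has a density of degree at most $r$. This density tends to $cc^{\mathsf H}$ as $M\to\infty$, so $cc^{\mathsf H}\in\overline{\mathcal R}$.

The matrix Fejér–Riesz theorem (Rosenblum, 1968) states that a Laurent polynomial of degree at most $r$ that is positive semidefinite on the circle equals $QQ^{\mathsf H}$, for a matrix polynomial $Q$ of degree at most $r$. When the Laurent polynomial has real coefficients, we may split each column of $Q$ into its real and imaginary coefficient parts. This writes it as a sum of terms $cc^{\mathsf H}$ with $c$ real.

So $\overline{\mathcal R}$ contains every positive semidefinite element of the space, and $F$ lies in its interior. In finite dimension, a convex set contains the interior of its closure. Hence $F\in\mathcal R$. ∎

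### D.2 The family

Let $N$ be the largest even integer with $6N+1\le d$. Put $\mathbb G=\mathbb Z_N^4$, and write $\bar i=3-i$ for $i\in\{1,2\}$. We describe the transition matrix as a weighted directed graph, in which the edge $x\to x'$ carries the $(x',x)$ entry. The parameters are
$$\theta\in\mathbb R^N,\qquad\phi\in\mathbb R^N,\qquad(\sigma_{l,a})_{1\le l\le4,\ a\in\mathbb Z_N}.$$

The graph has $N$ disjoint *components*. For each *label* $(i,j)\in\{1,2\}\times\mathbb G$, component $b$ contains the following nodes.

**Ports.** There are two nodes $u,v$ and an edge $u\to v$ of weight $\theta_b$.

**Trees.** There are three trees, called $o,f,h$. For each depth $l\in\{1,\dots,4\}$ and each *address* $(a_1,\dots,a_l)\in\mathbb Z_N^l$, each tree has a *bundle* of $N$ nodes indexed by $k\in[N]$.

- Every node at address $(a_1)$ is joined to the root with weight $\sqrt{2/N}\,\sigma_{1,a_1}$.
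- For $l\ge2$, node $k$ at $(a_1,\dots,a_l)$ is joined to node $k$ at $(a_1,\dots,a_{l-1})$ with weight $\sigma_{l,a_l}$.
- The tree $o$ has root $v$, and its edges point away from the root.
- The trees $f$ and $h$ have roots $v$ and $u$ respectively, and their edges point toward the root.

**Hubs.** For each address $a\in\mathbb G$ there is a *hub*. It is a copy of one fixed system from Lemma 6, with outputs $y_1,\dots,y_4$. This system is chosen in Section D.3 and does not depend on $N$. The hub with label $(i,j)$ and address $a$ is wired as follows.

- Node $k$ at address $a$ in the $h$-tree of label $(\bar i,a-j)$ receives the input $\sqrt{2/N}\,((1-\phi_k)y_1+\phi_ky_2)$. It also receives an edge of weight $\phi_k/4$ from node $k$ at address $a$ in the $o$-tree of label $(i,j)$.
- Node $k$ at address $a$ in the $f$-tree of label $(i,j)$ receives the input $\sqrt{2/N}\,((1-\phi_k)y_3+\phi_ky_4)$.

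There are $n\le CN^{10}$ nodes. The matrix is affine in the $6N$ parameters, so all its values lie in one $d$-dimensional subspace $\mathcal V$.

**Hard instances.** Take $\theta\in[-1,1]^N$, an element $s\in\mathbb G$, and a partition of $[N]$ into equal halves $P$ and $Q$. Set $\sigma_{l,a}=1\{a=s_l\}$ and $\phi=1_Q$.

These instances are uniformly stable. To see this, group the nodes into types: the two ports, the twelve pairs (tree, depth), and the coordinates of the hub. The blocks of the matrix $A$ between types have spectral norms at most

- $1$ for $u\to v$ and between consecutive depths;
- $\sqrt2$ between a root and depth one;
- $1/4$ from $o$ to $h$;
- $C$ for edges leaving a hub coordinate.

Collect these bounds in a fixed nonnegative matrix $\bar A$, so that $\|A^k\|_2\le\|\bar A^k\|_2$. The graph of $\bar A$ has exactly one cycle. It runs from $u$ through $v$, $o$ and $h$ back to $u$, and has weight $1/2$. So $\bar A$ is stable, and $J(A)\le J(\bar A)$. We take $J=\max\{2,\lceil J(\bar A)\rceil\}$.

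**Active nodes, colours and cells.** A node is *active* if it is a port or if its address is an initial segment of $s$. No nonzero edge joins an active node to an inactive one.

In label $(i,j)$, give colour $i$ to $v$, to the trees $o$ and $f$, and to the hubs. Give colour $\bar i$ to $u$ and to the tree $h$. The only edges between different colours are the edges $u\to v$.

The active nodes of a component split into mutually disconnected *cells*, one for each pair of labels $\{(1,j),(2,s-j)\}$.

### D.3 Choosing the hub

Consider a cell with $\theta_b=1$, and refer to its two labels by $i=1,2$. Decompose each active bundle into its two normalized sums
$$\sqrt{2/N}\sum_{k\in P}x_k,\qquad\sqrt{2/N}\sum_{k\in Q}x_k,$$
and a *residual* orthogonal to $1_P$ and $1_Q$. This change of variables is orthogonal, so it preserves the noise. The maps between bundles are the identity or $\frac14\operatorname{diag}(1_Q)$, and both respect the decomposition. Ports and hubs interact only with the sums. Thus the residuals of each colour form an autonomous system, independent of everything else.

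Let $o_i^P,f_i^P,h_i^P$ be the $P$-sums at depth one in label $i$. The path from $v_i$ through the $Q$-sums to $u_{\bar i}$ has nine edges and weight $1/4$. Therefore
$$v_i=zu_i+\zeta_i,\qquad u_{\bar i}=\tfrac14z^9v_i+\xi_i,\qquad o_i^P=zv_i+\varepsilon_i, \tag{D.1}$$
where, with $y_1,\dots,y_4$ the outputs of the active hub of label $i$,
$$(\xi_i,\ \zeta_i,\ h_{\bar i}^P,\ f_i^P)=\big(z^4(y_1+y_2),\ z^4(y_3+y_4),\ z^3y_1,\ z^3y_3\big)+\nu_i . \tag{D.2}$$

Here $\nu_i$ is a finite moving average of the noises at the ports and bundle sums of colour $i$. It is independent of $y$, and its density $F_\nu$ does not depend on $N$ or $i$. The noise $\varepsilon_i$ does not enter (D.2), because the $P$-half of the $o$-tree feeds nothing outside that tree. So the two vectors (D.2) and the noises $\varepsilon_1,\varepsilon_2$ are mutually independent.

Write the first term on the right of (D.2) as $U(z)y$. The inverse $U(z)^{-1}$ is a real Laurent polynomial. Define
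$$\Psi(z)=\begin{pmatrix}1+z^{20}&-\frac14z^9\\[2pt]-\frac{17}4z^{11}&1\end{pmatrix}\oplus I_2 .$$
Its determinant is $1-z^{20}/16$, which does not vanish on the circle. For a large absolute constant $\lambda$, the Laurent polynomial
$$F=U^{-1}(\lambda\Psi\Psi^{\mathsf H}-F_\nu)U^{-\mathsf H}$$
is therefore positive definite. We take the hub that realizes $F$ in Lemma 6.

The vector (D.2) then has density $\lambda\Psi\Psi^{\mathsf H}$. So, in law,
$$\xi_i=(1+z^{20})w_i-\tfrac14z^9w_i',\qquad\zeta_i=-\tfrac{17}4z^{11}w_i+w_i',\qquad h^P_{\bar i}=w_i'',\qquad f_i^P=w_i''',$$
for eight independent white noises of variance $\lambda$. Direct substitution shows that the unique stationary solution of (D.1) is
$$u_i=w_{\bar i}+\tfrac14z^{10}w_i,\qquad v_i=zw_{\bar i}-4z^{11}w_i+w_i' .$$
The cross-spectral density of $v_i$ and $u_i$ is
$$\lambda\big(z-4z^{11}\cdot\tfrac14z^{-10}\big)=0 .$$
Consequently, for each $i$,
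$$\text{the processes }(u_i,h_i^P)\text{ and }(v_i,o_i^P,f_i^P)\text{ are independent.} \tag{D.3}$$

### D.4 Indistinguishable pairs

Let $S_b$ be the part of $S$ in component $b$. Call a label of that component *touched* if one of its nodes lies in $S_b$.

**Lemma 7.** *Suppose that*

1. *every active node of $S_b$ is a port, or a depth-one node with index in $P$; and*
2. *no cell of component $b$ has both of its labels touched.*

*Then the hard instances with $\theta=e_b$ and $\theta=-e_b$ induce the same law on $((x_t)_S)_{t\in\mathbb Z}$.*

*Proof.* Take $\theta=e_b$. The following systems are mutually independent: the other components, the inactive nodes of each colour, the residuals of each colour, and the remaining variables of each cell.

Consider a cell whose touched label is $i$. Its observed nodes of colour $\bar i$ are functions of $(u_i,h_i^P)$ and of residuals of that colour. Its observed nodes of colour $i$ are functions of $(v_i,o_i^P,f_i^P)$ and of residuals of that colour. By (D.3), the observed colour-2 nodes of component $b$ are therefore jointly independent of all other observed nodes. Their law is symmetric, so negating them preserves the observed law.

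Negating all colour-2 nodes of component $b$ preserves the law of the noise and changes the sign of exactly the edges $u\to v$ in that component. It thus transforms the system with $\theta=e_b$ into the system with $\theta=-e_b$. ∎

These two matrices differ by twice a partial permutation matrix, so their spectral distance is $2$.

### D.5 Putting it all together

Let $s$ be uniform on $\mathbb G$. A node of depth $l$ is active with probability $N^{-l}$, where hub nodes count as depth four. Condition 2 of Lemma 7 fails only if $s=j+j'$ for touched labels $(1,j)$ and $(2,j')$. This has probability at most $|S_b|^2/N^4$.

**Part 1.** Suppose $|S|\le N^3/8$. Choose $b$ with $|S_b|\le N^2/8$, and consider three events.

- The set $S_b$ contains an active node of depth at least two. This has probability at most $1/8$.
- Condition 2 fails. This has probability at most $1/64$.
- The set $S_b$ contains more than $N/2$ active nodes of depth one. By Markov's inequality, this has probability at most $1/4$.

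Some $s$ avoids all three events. Choose $P$ of size $N/2$ containing the indices of all active depth-one nodes of $S_b$. Lemma 7 then applies.

**Part 2.** Suppose $m\le N^2/4$, and fix $P$. Draw $b$, $s$ and the sign in $\theta=\pm e_b$ uniformly, independently of each other and of $S$.

The probability that $S_b$ contains an active node other than a port is at most $\mathbb E|S_b|/N\le m/N^2\le1/4$. Condition 2 fails with probability at most $m^2/N^4\le1/16$. So Lemma 7 applies with probability at least $1/2$.

On that event, given $(S,b,s)$, the data are independent of the sign. Any estimate is at spectral distance at least $1$ from one of the two candidates. The average probability of such an error is thus at least $1/4$.

**Part 3.** Suppose $m<N$. Fix $s$ and $P$, and draw $\theta$ uniformly from $\{-1,1\}^N$. The components, together with their signs, are then independent. The design leaves some component $b$ unread, and its sign is still uniform given all the observations. Since $\theta_b$ is an entry of $A^*$, the spectral error is at least $1$ with probability at least $1/2$.

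Since $N\asymp d$, Theorem 3 follows. ∎

## Appendix E. Proof of Theorem 4

Let $r=\lfloor n/(2d)\rfloor\ge n/(4d)$. Choose disjoint subsets $I_1,\dots,I_d$ and $O$ of $[n]$, with $|I_b|=r$ and $|O|=\lceil n/2\rceil$. Put $u=1_O/\sqrt{|O|}$. The matrices $V_b=u1_{I_b}^\top/\sqrt r$ are orthonormal, and we let $\mathcal V$ be their span. For $\omega\in\{-1,1\}^d$, define
$$A_\omega=\varepsilon\sum_b\omega_bV_b=u\theta^\top,\qquad\varepsilon^2=\min\Big\{\frac1d,\frac{n^2}{32m^2T}\Big\}.$$
Then $A_\omega^2=0$ and $\|A_\omega\|_2\le1$, so $J(A_\omega)\le2$.

Condition on the sets $S_t$. The coordinates outside $O$ are white noise. Given those that are observed, the vectors $(x_{t+1})_{S_{t+1}\cap O}$ are independent and Gaussian. Write $u'=u_{S_{t+1}\cap O}$. The mean and covariance of such a vector are
$$u'\,\theta_{S_t}^\top(x_t)_{S_t}\qquad\text{and}\qquad I+\|\theta_{S_t^c}\|_2^2\,u'u'^\top .$$
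The covariance dominates $I$ and does not depend on $\omega$. Flipping $\omega_b$ therefore gives a Kullback–Leibler divergence of at most
$$k_b=2\varepsilon^2\sum_{t=0}^{T-1}\frac{2m}n\cdot\frac{|S_t\cap I_b|}r .$$
The average of the $k_b$ is at most $16\varepsilon^2Tm^2/n^2\le1/2$.

Draw $\omega$ uniformly. If $\langle\widehat A,V_b\rangle$ does not have the sign of $\omega_b$, it contributes at least $\varepsilon^2$ to the squared error. By Pinsker's inequality, this happens with probability at least $\frac12(1-\sqrt{k_b/2})$. Summing over $b$ and using concavity of the square root gives an average risk of at least $d\varepsilon^2/4$. ∎
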